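# A Short Proof of Near-Ideal Behavior in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In [1], Ahsen and Vidyasagar showed that minimizing any $\gamma$-decomposable norm, subject to a bound on the residual, recovers nearly group sparse vectors under a group restricted isometry condition. They called this behavior "near-ideal," because the error is comparable to that of an oracle that knows the support. The oracle plays no part in their proof. In this paper it is shown that the proof becomes simpler when the comparison with the oracle is made directly. A single distance bounds the error of the algorithm from above and the error of the oracle from below, and the theorem follows by division. The compressibility condition is unchanged, and the constants are no larger than those in [1]. The alternate bound of [1], which contains Candès' theorem, takes a few more lines.

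## 1 Introduction

Compressed sensing seeks to reconstruct a nearly sparse vector $x \in \mathbb R^n$ from a few measurements $y = Ax+\eta$, where $\|\eta\|_2 \le \epsilon$. Candès and Tao [3] introduced the restricted isometry property (RIP) for this purpose. Candès [4] gave a brief proof that, under the RIP, constrained $\ell_1$-norm minimization produces an estimate $\hat x$ whose error is bounded linearly in $\epsilon$ and in the distance from $x$ to the sparse vectors. Building on the decomposable norms of [5], Ahsen and Vidyasagar [1] obtained such a bound for a class of penalties that includes the group LASSO, sparse group LASSO and sorted $\ell_1$-norms.

The proof in [1] splits the error $\hat x-x$ into a head and a tail. Three lemmas bound the head by the tail, and a cone inequality bounds the tail by the head. The resulting system is solved by showing that its coefficient matrix has a positive inverse. The later paper [2] keeps the same approach. Other error bounds for group sparsity are given in [6] for the $\ell_1$ penalty, in [7] in terms of an RIP threshold attached to each regularizer, and in [8] under null space conditions. Their hypotheses and constants differ from those of [1], and we know of no earlier proof of the theorem that is simpler than the original.

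It is natural to ask whether a theorem that compares an algorithm with an oracle can be proved by using the oracle. Let $\Lambda$ be the dominant support of $x$, let $\hat x_\Lambda$ be the truncation of the estimate to $\Lambda$, and let $e$ be the distance from $\hat x_\Lambda$ to $x$. In terms of the constants $r_1, r_2$ of [1], the present proof runs as follows.

1. By minimality, $\hat x$ is within $r_1e$ of $\hat x_\Lambda$.
2. The oracle, given the data $A\hat x$, returns a point within $r_1r_2e$ of $\hat x_\Lambda$.
3. So the algorithm errs by at most $(1+r_1)e$, while the oracle errs by at least $(1-r_1r_2)e$.

The error vector is never decomposed, and there is no system of inequalities to solve. The noise level and the sparsity index enter only in the last line, where the error of the oracle is estimated.

The closest earlier idea is due to Tropp [9]. He proved exact recovery of exactly sparse vectors by $\ell_1$-norm minimization by applying the pseudoinverse on the true support to a competing solution. Eldar, Kuppinger and Bölcskei [10] carried this argument over to blocks, and Lemma 1 below is an "exact recovery condition" of their type. Least squares on the true support also appears in the study of noisy recovery in [11, 12]. The polarization step in Lemma 1 is that of [4, Lemma 2.1], and Step 1 is a one-line relative of the usual cone inequality. What is added here is the two-sided comparison through $\hat x_\Lambda$, which handles noise, inexact sparsity and two different norms at once.

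## 2 Preliminaries

For $z \in \mathbb R^n$ and $\Lambda \subseteq \{1,\dots,n\}$, let $z_\Lambda$ agree with $z$ on $\Lambda$ and vanish elsewhere. Fix an integer $k$ and a partition $\mathcal G$ of $\{1,\dots,n\}$ into groups of at most $k$ elements each.

**Definition 1.** A set is **group $l$-sparse** if it is a union of groups and has at most $l$ elements. A vector is group $l$-sparse if it is supported in such a set. The family of group $k$-sparse sets is written $\mathrm{GkS}$.

**Definition 2.** Let $\gamma \in (0,1]$. A norm is **$\gamma$-decomposable** if $\|u+v\| \ge \|u\|+\gamma\|v\|$ whenever $u$ and $v$ are supported in disjoint unions of groups. It is **decomposable** if this holds with $\gamma=1$, so that $\|z\| = \sum_{G\in\mathcal G}\|z_G\|$.

**Definition 3.** A matrix $A \in \mathbb R^{m\times n}$ has the **group RIP of order $l$** with constants $0<\underline\rho_l \le \bar\rho_l$ if
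$$
\underline\rho_l\|u\|_2^2 \le \|Au\|_2^2 \le \bar\rho_l\|u\|_2^2
$$
for every group $l$-sparse $u$. We set $\delta_l := (\bar\rho_l-\underline\rho_l)/2$.

## 3 Problem Formulation

The following assumptions are in force throughout.

- The approximation norm $\|\cdot\|_A$ is decomposable.
- The penalty norm $\|\cdot\|_P$ is $\gamma$-decomposable.
- The matrix $A$ has the group RIP of order $2k$, and hence also of order $k$.

Given $y = Ax+\eta$ with $\|\eta\|_2\le\epsilon$, let $\hat x$ be any solution of
$$
\min_z \|z\|_P \quad\text{s.t.}\quad \|y-Az\|_2\le\epsilon .
$$
Since $x$ is feasible,
$$
\|\hat x\|_P \le \|x\|_P, \qquad \|A(\hat x-x)\|_2 \le 2\epsilon . \tag{1}
$$
The aim is to bound $\hat x-x$ in terms of $\epsilon$ and the sparsity index
$$
\sigma_A := \min_{\Lambda\in\mathrm{GkS}}\|x-x_\Lambda\|_A .
$$

Let $a,b,c,d$ be any positive constants such that, for all group $k$-sparse $u$,
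$$
a\|u\|_A \le \|u\|_P \le b\|u\|_A, \qquad c\|u\|_2 \le \|u\|_A \le d\|u\|_2 . \tag{2}
$$
Then for every $z\in\mathbb R^n$ and $\Lambda\in\mathrm{GkS}$,
$$
c\|z\|_2\le\|z\|_A, \qquad \|z\|_P\le b\|z\|_A, \qquad a\gamma\|z-z_\Lambda\|_A \le \|z\|_P-\|z_\Lambda\|_P . \tag{3}
$$
The first two follow from the triangle inequality applied to $z=\sum_G z_G$. For the third, add the missing pieces $z_G$ to $z_\Lambda$ one at a time. Each raises the penalty by at least $\gamma\|z_G\|_P \ge a\gamma\|z_G\|_A$.

As in [1], put
$$
r_1 := \frac{b}{a\gamma}, \qquad r_2 := \frac{\delta_{2k}\,d}{c\,\underline\rho_k}, \qquad r_3 := \frac{b(1+\gamma)}{a\gamma}, \qquad r_4 := \frac{2d\sqrt{\bar\rho_k}}{\underline\rho_k}.
$$

## 4 A Known Result

The main theorem of Ahsen and Vidyasagar is the following.

**Theorem 1** ([1, Theorem 2]). *Suppose the compressibility condition*
$$
\delta_{2k} < \frac{a\gamma c\,\underline\rho_k}{bd} \tag{4}
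$$
*holds, that is, $r_1r_2<1$. Then*
$$
c\|\hat x-x\|_2 \le \|\hat x-x\|_A \le \frac{r_3(1+r_2)}{1-r_1r_2}\,\sigma_A + \frac{r_4(1+r_1)}{1-r_1r_2}\,\epsilon . \tag{5}
$$

A reader comparing this with the text of [1] will find three differences. The first is notational, and the other two are necessary corrections.

1. The constants printed in [1], say $a'$ and $b'$, bound $\|\cdot\|_A/\|\cdot\|_P$ rather than its reciprocal. The choice $a=1/b'$, $b=1/a'$ satisfies (2) and has $b/a=b'/a'$. Only this ratio enters (4) and (5), so the printed constants are covered.

2. The Euclidean bound is printed in [1] with $a'$ in place of $c$. Scaling down the penalty makes $a'$ arbitrarily large without changing $\hat x$ or any $r_i$. The printed bound would therefore force $\hat x=x$, which fails when $A=I$, $\eta=0$ and $0<\|x\|_2\le\epsilon$.

3. Definition 2 is the one adopted by the same authors in [2]. In [1] it is stated only for group $k$-sparse $u$ and $v$, but it is applied to longer vectors, and the narrow version does not suffice. To see this, take $k=1$, let both norms be the sum of the two largest absolute entries, and let
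$$
A=\begin{bmatrix}1&0&3/5\\0&1&4/5\end{bmatrix}.
$$
The narrow definitions hold with $a=b=c=d=\gamma=1$, and $\delta_2=4/5<1=\underline\rho_1$. Yet $x=(0,0,10)$ is not recovered from exact data, because $(3,4,5)$ has the same image and a smaller norm.

## 5 Main Results

We prove Theorem 1 in the following slightly stronger form.

**Theorem 2.** *If (4) holds, then*
$$
c\|\hat x-x\|_2 \le \|\hat x-x\|_A \le \frac{1+r_1}{1-r_1r_2}\left[(1+r_2)\,\sigma_A+\frac{2d}{\sqrt{\underline\rho_k}}\,\epsilon\right]. \tag{6}
$$

This implies (5), because $1+r_1\le b/a+r_1=r_3$ and $2d/\sqrt{\underline\rho_k}\le r_4$. The proof also explains the form of (6). The bracket bounds the error of the oracle, and the factor in front is the price of not knowing the support.

Fix $\Lambda\in\mathrm{GkS}$ with $\|x-x_\Lambda\|_A=\sigma_A$. Let $Qz$ be the estimate that the oracle makes from the data $Az$:
$$
Qz := \operatorname*{argmin}_{\operatorname{supp}(u)\subseteq\Lambda}\|Az-Au\|_2 .
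$$
The columns of $A$ indexed by $\Lambda$ are independent, so $Q$ is a well-defined linear map that fixes every vector supported in $\Lambda$. Since $AQz$ is an orthogonal projection of $Az$,
$$
\underline\rho_k\|Qz\|_2^2 \le \|AQz\|_2^2 = \langle AQz,Az\rangle \le \|Az\|_2^2 . \tag{7}
$$

**Lemma 1.** *For every $z\in\mathbb R^n$, we have $\|Qz-z_\Lambda\|_A\le r_2\|z-z_\Lambda\|_A$.*

**Proof:** Let $G$ be a group outside $\Lambda$. If $u$ and $v$ are Euclidean unit vectors supported in $\Lambda$ and $G$ respectively, then $u\pm v$ are group $2k$-sparse with squared length $2$, so
$$
4\langle Au,Av\rangle=\|A(u+v)\|_2^2-\|A(u-v)\|_2^2\le 2\bar\rho_{2k}-2\underline\rho_{2k}=4\delta_{2k}.
$$
Thus (7) gives $\underline\rho_k\|Qz_G\|_2^2\le\delta_{2k}\|Qz_G\|_2\|z_G\|_2$. By (2), it follows that $\|Qz_G\|_A\le r_2\|z_G\|_A$. Now sum over the groups outside $\Lambda$, using $Qz-z_\Lambda=\sum_G Qz_G$ and decomposability. $\square$

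**Proof of Theorem 2:** Let $e:=\|x-\hat x_\Lambda\|_A$. By (1) and (3),
$$
a\gamma\|\hat x-\hat x_\Lambda\|_A \le \|x\|_P-\|\hat x_\Lambda\|_P \le \|x-\hat x_\Lambda\|_P \le be . \tag{8}
$$
So $\hat x$ is within $r_1e$ of $\hat x_\Lambda$, and by Lemma 1, $Q\hat x$ is within $r_1r_2e$ of $\hat x_\Lambda$. Since $x$ is at distance exactly $e$ from $\hat x_\Lambda$,
$$
\frac{\|\hat x-x\|_A}{1+r_1} \le e \le \frac{\|Q\hat x-x\|_A}{1-r_1r_2}. \tag{9}
$$
Finally,
$$
\|Q\hat x-x\|_A \le \|Q(\hat x-x)\|_A+\|Qx-x_\Lambda\|_A+\|x_\Lambda-x\|_A \le \frac{2d\,\epsilon}{\sqrt{\underline\rho_k}}+r_2\sigma_A+\sigma_A ,
$$
where the first term is bounded by (2), (7) and (1), and the second by Lemma 1. This gives the right inequality in (6). The left one is part of (3). $\square$

The paper [1] also contains an alternate bound, designed to recover the result of [4]. Its extra hypothesis concerns a decomposition of the error. Suppose there is an $f>0$ such that, for every $h\in\mathbb R^n$ and $\Lambda\in\mathrm{GkS}$, the complement $\Lambda^c$ has a partition into sets $\Lambda_1,\dots,\Lambda_s\in\mathrm{GkS}$ with
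$$
\sum_{j\ge2}\|h_{\Lambda_j}\|_2\le\frac1f\|h_{\Lambda^c}\|_A . \tag{10}
$$

**Theorem 3** (compare [1, Theorem 3]). *Assume (10), and put*
$$
\theta:=\frac{\sqrt2\,\delta_{2k}}{f\,\underline\rho_{2k}},\qquad w:=r_1d\,\theta,\qquad \nu:=\frac{2}{\sqrt{\underline\rho_{2k}}} .
$$
*If $w<1$, then*
$$
\|\hat x-x\|_2\le\frac{(1+r_1)(\theta+1/f)\,\sigma_A+(1+r_1d/f)\,\nu\epsilon}{1-w}. \tag{11}
$$

The condition $w<1$ is the one in [1]. The bound proved there is (11) with $r_3$ in place of $1+r_1$ and $2\sqrt{\bar\rho_{2k}}/\underline\rho_{2k}$ in place of $\nu$, so it follows from (11). (The last constant is printed in [1] with subscripts $k$, but the proof there uses $2k$.)

**Proof:** Keep $\Lambda$ and $e$ as above. Put $h:=\hat x-x$ and $t:=\|h_{\Lambda^c}\|_A$, and take the partition in (10). Let $Q$ now be the oracle for $\Gamma:=\Lambda\cup\Lambda_1$, so that (7) holds with $\underline\rho_{2k}$. For $j\ge2$ and $u=Qh_{\Lambda_j}$, the polarization step of Lemma 1, applied to $u_\Lambda$ and $u_{\Lambda_1}$ separately, gives
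$$
\underline\rho_{2k}\|u\|_2^2\le\delta_{2k}\big(\|u_\Lambda\|_2+\|u_{\Lambda_1}\|_2\big)\|h_{\Lambda_j}\|_2\le\sqrt2\,\delta_{2k}\|u\|_2\|h_{\Lambda_j}\|_2 .
$$
Since $h_\Gamma=Qh-\sum_{j\ge2}Qh_{\Lambda_j}$, it follows from (1), (7) and (10) that $\|h_\Gamma\|_2\le\nu\epsilon+\theta t$. Next, $e=\sigma_A+\|h_\Lambda\|_A\le\sigma_A+d\|h_\Gamma\|_2$. Hence (8), which does not depend on (4), yields
$$
t\le\sigma_A+r_1e\le(1+r_1)\sigma_A+r_1d\,\nu\epsilon+wt .
$$
Solving for $t$ and substituting into $\|h\|_2\le\|h_\Gamma\|_2+t/f\le\nu\epsilon+(\theta+1/f)t$ gives (11). $\square$

## 6 Special Cases

First let both norms be the group LASSO norm $\sum_G\|z_G\|_2$, and let $s_{\max}$ be the largest number of groups in a group $k$-sparse set. We may take $a=b=c=\gamma=1$ and $d=\sqrt{s_{\max}}$. Theorem 2 then applies whenever $\delta_{2k}<\underline\rho_k/\sqrt{s_{\max}}$. For any other sum of norms over the groups, such as the sparse group LASSO norm, only $c$ and $d$ change.

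Next let the groups be singletons, let $\|\cdot\|_A$ be the $\ell_1$-norm, and let $\|\cdot\|_P$ be the sorted $\ell_1$-norm with weights $\lambda_1\ge\dots\ge\lambda_n>0$. Thus $\|z\|_P$ is the maximum of $\sum_i\lambda_i|z_{\pi(i)}|$ over permutations $\pi$. Listing the entries in $\Lambda$ first, in order of decreasing magnitude, shows that
$$
\|z_\Lambda\|_P+\lambda_n\|z-z_\Lambda\|_1\le\|z\|_P\le\lambda_1\|z\|_1 .
$$
The proofs use $a$, $b$ and $\gamma$ only through (3). Therefore Theorems 2 and 3 hold with $r_1=\lambda_1/\lambda_n$, whereas the constants computed in [1] give $r_1=(\lambda_1/\lambda_n)^2$.

Finally, keep singleton groups and let both norms be the $\ell_1$-norm, so that $r_1=1$ and $d=\sqrt k$. Cut $\Lambda^c$ into consecutive blocks of size $k$, the last possibly shorter, in order of decreasing $|h_i|$. As in [4], $\|h_{\Lambda_j}\|_2\le\|h_{\Lambda_{j-1}}\|_1/\sqrt k$ for $j\ge2$, so (10) holds with $f=\sqrt k$. With RIP constants $1\pm\delta_{2k}$ we have $w=\sqrt2\,\delta_{2k}/(1-\delta_{2k})$. For $\delta_{2k}<\sqrt2-1$, Theorem 3 gives
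$$
\|\hat x-x\|_2\le 2\,\frac{1+w}{1-w}\,\frac{\sigma_A}{\sqrt k}+\frac{4\,\epsilon}{(1-w)\sqrt{1-\delta_{2k}}} .
$$
This is the bound of [4], with a slightly smaller coefficient of $\epsilon$.

## 7 Conclusions

The theorem of Ahsen and Vidyasagar follows from one estimate for least squares on the dominant support, Lemma 1, together with the two triangle inequalities in (9). The group RIP of order $2k$ serves only to prove that estimate. Any other bound of the same form, for instance one computed for a particular support, can be used in place of $r_2$ without changing the proof of Theorem 2.
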